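# Clearing Combinatorial Markets: Tight ETH Bounds for Too Few Partial Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial market with $k$ items can be cleared optimally in polynomial time if $k$ bids may be accepted partially. If there is one unit of each item and no partial bid is allowed, it can be cleared in time $2^{O(k)}$. We show that the cases in between are much harder than both extremes. Under the Exponential Time Hypothesis (ETH), clearing a single-unit auction with at most $\ell$ partial bids takes time $2^{\Theta(k\ell)}$ in the worst case, for $\ell$ ranging from a sufficiently large constant up to $k-1$. Exhaustive search is therefore optimal up to the constant in the exponent. The complexity climbs to $2^{\Theta(k^2)}$ at $k-1$ partial bids, and drops to polynomial at $k$. The hard instances have exponentially many bids in $k$, as they must.

Under the same hypothesis, allowing partial acceptance in single-unit auctions with XOR-bids raises the complexity from $2^{O(k)}$ to $2^{\Theta(k^2)}$, and finding a sparsest real solution of $k$ linear equations with $0/1$ coefficients takes time $2^{\Theta(k^2)}$. We also determine the cost of approximate clearing with free disposal, for $\ell\le k/2$ and relative error at most $k^{-3}$.

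## Introduction

In a combinatorial market, participants bid on bundles of items, and the market maker chooses which bids to accept. The choice is NP-Complete when each bid must be accepted whole or rejected. It is manageable when the items are few: with one unit of each of $k$ items, dynamic programming clears an auction in $2^{O(k)}$ steps, even if every bundle receives a bid (Rothkopf, Pekeč, & Harstad 1998).

Kothari, Sandholm, and Suri (2003) proposed another route to tractability, which is to accept a few bids partially. Using vertices of the linear relaxation, they showed that $k$ partial bids suffice to maximize surplus in polynomial time, and that $k+1$ suffice for trade volume. They argued that a market maker wants as few partial bids as possible, and asked what a limit on their number costs. They also proved that with XOR-bids the problem stays NP-Complete under partial acceptance.

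### Limiting the Number of Partial Bids

Suppose the limit is $\ell$, with $0<\ell<k$. One might expect the problem to get easier as $\ell$ grows, since it moves from an integer program toward a linear program. The obvious algorithm behaves in the opposite way. It tries every set of $\ell$ bids, which with $n\le 2^k$ bids takes about $n^\ell\le 2^{k\ell}$ steps. The question is whether dynamic programming and linear programming can be combined to avoid this search.

Work on integer programs with few constraints gives reason for hope. For $k$ equations in nonnegative integers, with bounded coefficients and right-hand sides, Eisenbrand and Weismantel (2020) reduced the running time from $k^{O(k^2)}$ to $k^{O(k)}$. This is optimal under ETH (Knop, Pilipczuk, & Wrochna 2020). For variables with upper bounds, Rohwedder and Węgrzycki (2025) put forward a nearly quadratic exponent as a hypothesis, noting that the established lower bound on the exponent was $\Omega(k\log k)$. Chen, Mao, and Zhang (2026) have since obtained, for fixed $k$, a dependence of nearly $\Delta^{2k}$ on the largest coefficient $\Delta$.

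The closest hardness results concern sparse solutions of linear systems. Finding them is NP-hard (Natarajan 1995), as is testing a linear program for degeneracy (Chandrasekaran, Kabadi, & Murty 1982). Under ETH, $\ell$-SUM needs time $n^{\Omega(\ell)}$ (Pătraşcu & Williams 2010), and finding a smallest set of points whose convex hull contains a given point in dimension $k$ needs time $n^{\Omega(k)}$ (Knauer, Tiwary, & Werner 2011). These last two bounds use large numbers. In a single-unit auction a bundle has only $k$ bits, and the all-or-nothing problem is solvable in time $2^{O(k)}$. A lower bound beyond that must come from the fractions themselves.

### Our Results

All our lower bounds assume ETH. Our main result is the middle row of the following table, which gives the worst-case time to clear an auction with one unit of each item. Here $\ell_0$ is a constant, and $\ell$ may be any easily computed function of $k$ that at most doubles from one $k$ to the next.

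| Partial bids allowed | Time | Time when $k=\Theta(\log n)$ |
|---|---|---|
| $0$ | $2^{O(k)}$ | polynomial |
| $\ell_0\le \ell\le k-1$ | $2^{\Theta(k\ell)}$ | $n^{\Theta(\ell)}$ |
| $k$ or more | polynomial | polynomial |

The lower bound holds with or without free disposal, and even if every bid offers one dollar per item. The hard instances have $n=2^{\Theta(k)}$ bids. Fewer would not do, because the problem can be solved in time $n^\ell2^{O(k)}$.

We draw four further conclusions.

- With free disposal, $\ell_0\le\ell\le k/2$ and $\varepsilon\le k^{-3}$, a $(1-\varepsilon)$-approximation takes time $2^{\Theta(k\min\{\ell,\log(1/\varepsilon)\})}$.
- A sparsest real solution of $k$ equations with $0/1$ coefficients takes time $2^{\Theta(k^2)}$ to find. Over any fixed finite field, $2^{O(k)}$ suffices.
- In exchanges without free disposal, the main lower bound applies to every approximation ratio. Maximizing trade volume there takes time $2^{\Omega(k^2)}$ with $k$ partial bids, although it is polynomial with $k+1$.
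- In single-unit auctions with XOR-bids, partial acceptance raises the complexity from $2^{O(k)}$ to $2^{\Theta(k^2)}$.

The proofs pack a formula with $\Omega(k\ell)$ clauses into $k$ items, and we need two constructions. When $\ell=k-1$, all but one of the item equations are spent on determining the fractions. We make that one equation test the entire formula. When $\ell$ is small, many equations are free, but the fractions carry little information. There we make a single equation in $O(\ell)$ bits act as a switch that can be set differently for each item. Routing through a sparse network, as in (Marx 2010), would lose a factor of $\log \ell$ in the exponent. Both constructions use Hadamard matrices to avoid logarithmic losses.

## Single-Unit Auctions

An auction has one unit of each of $k$ items, and $n$ bids. A bid consists of a nonempty bundle and a nonnegative price. Let $A\in\{0,1\}^{k\times n}$ be the matrix whose columns are the bundles. An *allocation* is a vector $\xi\ge0$ with $A\xi\le\mathbf 1$ if there is free disposal, and with $A\xi=\mathbf 1$ otherwise. Bid $i$ is *partial* if $0<\xi_i<1$. The goal is to maximize revenue using at most $\ell$ partial bids.

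We call an allocation with $A\xi=\mathbf 1$ a *sell-out*. In our hard instances the price of a bid is the size of its bundle. The revenue is then $k$ minus the total amount unsold, so it equals $k$ exactly for sell-outs.

We begin with the upper bounds, which are elementary. Upper bounds omit a fixed polynomial in the input length.

**Theorem 1** *An optimal allocation with at most $\ell$ partial bids can be found in time $n^\ell 2^{O(k)}$, and in time $2^{O(k(\ell+1))}$. With free disposal and $\ell\ge1$, a $(1-\varepsilon)$-approximation can be found in time $(\lceil \ell/\varepsilon\rceil+1)^{O(k)}$.*

PROOF. Fractions of bids on the same bundle can be merged into the highest such bid without adding partial bids. So we may assume $n<2^k$. By dynamic programming, compute for each set $S$ of items its best partition into whole bids. The partial bids of an allocation avoid the set covered by its whole bids. It therefore suffices to try each $S$ with each choice of at most $\ell$ bids disjoint from $S$, and to solve a linear program for their fractions.

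For the approximation, let $G=\lceil\ell/\varepsilon\rceil$. Rounding an optimal allocation down to multiples of $1/G$ loses at most $\varepsilon$ times the highest price, and that price is at most the optimum. The best allocation in multiples of $1/G$ is found by a dynamic program over the bids. Its state is the amount sold of each item and the number of partial bids used. □

### Formulas on a Grid

By a *formula* we mean a CNF formula in which each clause has three distinct variables and each variable occurs in at most four clauses. We use ETH in the following form, which follows from (Impagliazzo, Paturi, & Zane 2001) and (Tovey 1984): there is a constant $\sigma>0$ such that satisfiability of formulas with $m$ clauses cannot be decided in time $O(2^{\sigma m})$.

An $(s,z)$-*array* has $s$ rows and $s$ columns, with $z$ one-bit *slots* in each cell. The next lemma spreads a formula over such an array. A similar grouping appears in (Cygan *et al.* 2017).

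**Lemma 1** *Let $s\ge64$ and $z\ge1$. Given a formula with $m\le s^2z/60$ clauses, we can construct in time $2^{O(sz)}$ a list $\mathcal P_e\subseteq\{0,1\}^{sz}$ for each row $e$ and a list $\mathcal Q_j\subseteq\{0,1\}^{sz}$ for each column $j$, as follows. Let $P$ range over arrays whose rows are in the row lists, and $Q$ over arrays whose columns are in the column lists. If the formula is satisfiable, then $P=Q$ for some $P,Q$. If $P\le Q$ entrywise for some $P,Q$, then the formula is satisfiable.*

PROOF. Assign the clauses to rows one at a time, so that clauses in one row share no variable and no row gets more than $\lfloor sz/13\rfloor$ clauses. This capacity is at least $sz/26$, so fewer than $s/2$ rows are ever full. A clause shares a variable with at most nine others. Hence a row is always available.

Next assign the variables to columns one at a time. When a variable goes to column $j$, its occurrence in row $e$, if any, takes an unused slot of cell $(e,j)$. A row has at most $3sz/13$ occurrences, and so at most $3s/13$ full cells. The at most four rows of a variable thus exclude at most $12s/13$ columns, and a column is always available.

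Let $\mathcal P_e$ consist of the vectors that put a $1$ in at least one slot of every clause of row $e$. Let $\mathcal Q_j$ consist of the vectors obtained by giving truth values to the variables of column $j$ and writing the value of each literal in its slot. Unused slots are arbitrary in both lists.

A satisfying assignment gives an array that serves as both $P$ and $Q$. Conversely, $Q$ describes a truth assignment, and $P\le Q$ implies that every clause has a true literal. □

Each row list has at least $2^{sz/2}$ members, since most slots are unused.

### From Linear Systems to Auctions

A *balance system* has nonnegative variables $x_1,x_2,\ldots$ and a constant $x_0=1$. For a set $S$ of indices, which may include $0$, write $x(S)=\sum_{v\in S}x_v$. The constraints are *chains*
$$x(S_0)=x(S_1)=\cdots=x(S_r).$$
Such a chain counts as $r$ equations. Any one equation with coefficients in $\{-1,0,1\}$ is a chain with $r=1$.

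The variables are divided into *groups*, and the *total* of a group is the sum of its variables. The system is *rigid* if, in every solution, every total lies strictly between $0$ and $2$. A solution is *pure* if each group has exactly one nonzero variable.

**Lemma 2** *Consider a rigid system with $L$ groups, $N$ chains and $R$ equations, in which every variable occurs. Let $\ell\ge 3L+N+4$ and $k-\ell\ge R-L$. In polynomial time we can construct a $k$-item auction, with its bids divided into $\ell$ classes, such that:*

*(i) In every sell-out, the fractions in each class sum to a number in $(0,1)$.*

*(ii) There is a sell-out using exactly one bid of each class if and only if the system has a pure solution.*

By (i), every bid used in a sell-out is partial. A sell-out therefore has at most $\ell$ partial bids exactly when it uses one bid of each class.

PROOF. Let $T=\ell-L-N-1$, so that $T\ge 2L+3$. Create *scale items* $0,\ldots,T$, and an item $(C,S)$ for each set $S$ of each chain $C$. This makes $T+1+R+N=\ell+R-L\le k$ items. The bids are as follows.

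- *Scale bids* $g_0,\ldots,g_T$. Bid $g_i$ contains all scale items except item $i$. In addition, $g_0$ contains each $(C,S)$ with $0\in S$, and $g_1$ contains every $(C,S)$.
- One bid for each variable $x_v$, containing each $(C,S)$ with $v\in S$.
- One *slack bid* for each chain $C$, containing all the items of $C$.

Bring the number of items up to $k$ by adding copies of a scale item, which belong to the same bundles as the original. Each group forms a class, and each scale or slack bid forms a class by itself. There are $L+T+1+N=\ell$ classes.

In a sell-out, the scale items force every $g_i$ to have fraction $1/T$. Write the fraction of the bid for $x_v$ as $x_v/T$, and that of the slack bid of $C$ as $\xi_C$. The equation of item $(C,S)$ becomes
$$\frac{1+x(S)}{T}+\xi_C=1. \tag{1}$$
So $x$ solves the system. Conversely, any solution has $0\le x(S)\le 2L+1$. Equation (1) then defines $\xi_C\in[1/T,\,1-1/T]$ and gives a sell-out. Both claims follow from this correspondence and rigidity. □

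## Auctions with Nearly $k$ Partial Bids

To reach $\ell=k-1$ through Lemma 2, we need a system with only one more equation than it has groups. The system will compute a number whose middle digit counts the violations of $P\le Q$. This is the classical device of reading an inner product from an integer product (Kronecker substitution).

The number has $\Theta(s)$ digits in a base of order $s^2$. Generating its place values by repeated halving would take $\Theta(s\log s)$ equations, and we can afford only $O(s)$. We save the logarithm by performing many divisions together. Hadamard matrices have been used to get very large numbers out of $\pm1$ systems before (Håstad 1994; Alon & Vũ 1997).

For a power of two $t$, identify $\{0,\ldots,t-1\}$ with the bit strings of length $\log_2t$, and let $H_{ij}=(-1)^{i\cdot j}$. This $t\times t$ matrix is symmetric, its column $0$ is all ones, and $H^2=tI$.

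Let $\phi_1,\ldots,\phi_{t-1}$ be sums of distinct variables already present in a system. A *divider* with these inputs has new variables $r_1,\ldots,r_{t-1},y_0,\ldots,y_{t-1}$, each a group by itself. With $r_0$ standing for the constant $1$, its equations are
$$y=Hr,\qquad (Hy)_i=r_{i-1}+\phi_i\quad(1\le i<t).$$
It has $2t-1$ groups and $2t-1$ equations, all with coefficients in $\{-1,0,1\}$.

**Lemma 3** *Suppose $t\ge4$, and the inputs are nonnegative with sum at most $1$. Then the divider has a unique solution. All its variables lie in $(0,2)$, and*
$$r_i=t^{-i}+\sum_{h=1}^{i}t^{-(i-h+1)}\phi_h .$$

PROOF. Given $y=Hr$, the other equations say that $tr_i=r_{i-1}+\phi_i$. This gives existence, uniqueness, the formula, and $r_i>0$. Summing the recurrence gives $\sum_{i\ge1}r_i\le 2/(t-1)<1$. Finally, $|y_j-1|\le\sum_{i\ge1}r_i<1$. □

**Lemma 4** *Let $s\ge64$ be a power of two. Given a formula with at most $s^2/60$ clauses, we can construct in time $2^{O(s)}$ a rigid system with $L=46s-2$ groups and $N=R=L+1$. It has a pure solution if and only if the formula is satisfiable.*

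PROOF. Apply Lemma 1 with $z=1$, numbering rows and columns from $1$ to $s$. Let $t=8s$, $B=t^2$, and
$$I=\{1,\ldots,4s+2\}\setminus\{2s+3,\,2s+4\}.$$
The system is built in seven steps.

1. Add a divider with zero inputs, and call its $r$-variables $w_i$. Thus $w_i=t^{-i}$.
2. For each row $e$, add a group $\{\alpha_{e,p}:p\in\mathcal P_e\}$ and the equation $\sum_p\alpha_{e,p}=w_{2e+2}$.
3. For each column $j$, add a group $\{\beta_{j,q}:q\in\mathcal Q_j\}$ and the equation
$$\sum_q\beta_{j,q}=w_2+\sum_e\ \sum_{p:\,p_j=1}\alpha_{e,p}.$$
4. Add a second divider, whose $r$-variables we call $r_i$. For $f=1,\ldots,s$ its input $\phi_{2f-1}$ is $\sum_j\sum_{q:\,q_f=0}\beta_{j,q}$. Its other inputs are zero.
5. For each $i\in I$, add a group $\{\pi_{i,c}:0\le c<t\}$ and the equation $\sum_c\pi_{i,c}=w_i$.
6. For $h=1,\ldots,t$, add a one-variable group $\tau_h$ and the equation $\tau_h=w_1+\sum_{i\in I}\sum_{c\ge h}\pi_{i,c}$.
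7. Add the *test equation* $1+r_{2s}=w_{2s}+\sum_h\tau_h$.

There are $2(2t-1)+2s+4s+t=46s-2$ groups. Steps 1–6 add as many equations as groups, and Step 7 adds one more. All coefficients are in $\{-1,0,1\}$.

We check rigidity in the same order. Lemma 3 covers Step 1. The total of row $e$ is $B^{-(e+1)}$, so each column total lies in $[1/B,\,2/B)$. The inputs in Step 4 then sum to at most $2s^2/B<1$, and Lemma 3 applies again. The totals in Steps 5 and 6 lie in $(0,1)$.

Choosing one variable in each group amounts to choosing an array $P$, an array $Q$, and digits $c_i$ for $i\in I$. For every such choice, Steps 1–6 have a unique solution supported on the chosen variables, and these variables are all positive. It remains to see when the test equation holds.

Put $P_{0j}=1$ for all $j$. The total of column $j$ is $\sum_{e=0}^sP_{ej}B^{-(e+1)}$. By Lemma 3,
$$r_{2s}-w_{2s}=\sum_{f=1}^sB^{-(s-f+1)}\phi_{2f-1}=\sum_{d=2}^{2s+1}C_dB^{-d},$$
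where
$$C_d=\sum_{\substack{0\le e\le s,\ 1\le f\le s\\ s+2+e-f=d}}\ \ \sum_{j=1}^sP_{ej}(1-Q_{fj}).$$
Also $\sum_h\tau_h=1+\sum_{i\in I}c_it^{-i}$. The test equation therefore reads
$$\sum_{d=2}^{2s+1}C_dB^{-d}=\sum_{i\in I}c_it^{-i}. \tag{2}$$

Each $C_d$ is an integer with $0\le C_d\le s^2<B$. In the base-$t$ expansion of the left side, it occupies exactly positions $2d-1$ and $2d$. Finite expansions are unique, so digits $c_i$ satisfying (2) exist if and only if positions $2s+3$ and $2s+4$ are zero. That is, they exist if and only if
$$C_{s+2}=\sum_{e=1}^s\sum_{j=1}^sP_{ej}(1-Q_{ej})=0.$$
This says that $P\le Q$, and Lemma 1 completes the proof. □

## Auctions with Few Partial Bids

The preceding construction encodes $\Theta(\ell^2)$ clauses, which is too few when $\ell$ is much smaller than $k$. We now fix the group totals in advance and use the spare items to compare $P$ with $Q$. Each spare item compares one slot of every row with one slot of every column.

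Different items must pair the rows with the columns in different ways, although all of them see the same fractions. The next lemma makes this possible. It rests on the fact that the Fourier transform turns shifts into changes of sign. We write $\oplus$ for bitwise exclusive or.

**Lemma 5** *Let $s\ge 64$ be a power of four. In time polynomial in $s$ we can construct one homogeneous linear equation in $19s$ binary unknowns, with nonzero integer coefficients of absolute value below $2^{12s}$. The unknowns are $U(e)$ and $W(e)$ for $0\le e<s$, together with auxiliary ones. We can also construct, for each $0\le\rho<s$, a set $Z_\rho$ of auxiliary unknowns with the following property. Values of $U$ and $W$ extend to a solution vanishing on $Z_\rho$ if and only if*
$$W(e\oplus\rho)=U(e)\quad\text{for all }e. \tag{3}$$

PROOF. Let $s=a^2$. Split each index into two halves, writing $e=(p,q)$ and $\rho=(\rho_1,\rho_2)$ with entries in $\{0,\ldots,a-1\}$. Introduce auxiliary bits $V(p,q)$. Condition (3) holds if and only if some $V$ satisfies, for all $p,q$,
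$$V(p,q\oplus\rho_2)=U(p,q)\qquad\text{and}\qquad W(p\oplus\rho_1,q)=V(p,q). \tag{4}$$

Consider the first half of (4). Put $F(q)=\sum_p2^pU(p,q)$ and $F'(q)=\sum_p2^pV(p,q)$. Binary expansions are unique, so this half is equivalent to $F'(q\oplus\rho_2)=F(q)$ for all $q$. Let $H$ be the Hadamard matrix of order $a$. It is invertible and satisfies $H_{\lambda,q\oplus\rho_2}=H_{\lambda q}H_{\lambda\rho_2}$. Hence the condition is also equivalent to
$$(HF')_\lambda=H_{\lambda\rho_2}\,(HF)_\lambda\quad\text{for all }\lambda .$$
Now consider the $2a$ linear forms $(HF')_\lambda-\theta(HF)_\lambda$, with $0\le\lambda<a$ and $\theta=\pm1$. They do not depend on $\rho$. Call a form *active* for $\rho$ if $\theta=H_{\lambda\rho_2}$. The first half of (4) says exactly that the active forms vanish.

Treat the second half in the same way, using $\sum_q2^qV(p,q)$, $\sum_q2^qW(p,q)$ and $\rho_1$. In all we get forms $E_0,\ldots,E_{4a-1}$, and (4) holds if and only if those active for $\rho$ vanish. On binary inputs, $|E_\nu|<2a\cdot2^a\le2^{2a}$.

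For each $\nu$, introduce $4a$ more auxiliary bits and put
$$J_\nu=\sum_{i=0}^{2a-1}2^i\,(Y_{\nu i}-Y'_{\nu i}).$$
The values of $J_\nu$ are exactly the integers of absolute value below $2^{2a}$. Let $Z_\rho$ consist of the bits of those $J_\nu$ for which $E_\nu$ is active. Then (4) holds if and only if all the equations $E_\nu=J_\nu$ can be satisfied with the bits in $Z_\rho$ set to zero.

Let $D=2^{2a+1}$. Our single equation is
$$\sum_{\nu=0}^{4a-1}D^\nu(E_\nu-J_\nu)=0 .$$
Since $|E_\nu-J_\nu|<D$, the first nonzero term of the sum cannot be cancelled by later ones. So the equation holds only when every term is zero.

Every unknown occurs in some $E_\nu-J_\nu$, and all coefficients in these forms have absolute value below $D$. By the same argument, its combined coefficient is nonzero. That coefficient has absolute value below $D^{4a}\le2^{12s}$. There are $3s+16a^2=19s$ unknowns. □

We state the resulting reduction in a form that tolerates small errors and negative fractions.

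**Lemma 6** *Let $s\ge64$ be a power of four, and let $z\ge1$, $\ell\ge125s$ and $k\ge\ell+sz$. Given a formula with at most $s^2z/60$ clauses, we can construct in time $2^{O(k)}$ a $k$-item auction with $\ell$ classes of bids such that:*

*(i) If the formula is satisfiable, there is a sell-out using one bid of each class.*

*(ii) Let $\xi$ be any real vector with $\|A\xi-\mathbf 1\|_\infty\le\eta$, where $\eta=2^{-13s}/k$. Then the entries of $\xi$ in each class sum to a number in $(0,1)$. If $\xi$ has at most $\ell$ nonzero entries, the formula is satisfiable.*

PROOF. Apply Lemma 1, numbering rows and columns from $0$. Let $\gamma_g$ be the coefficient of unknown $g$ in Lemma 5. We give each unknown a list of binary vectors, whose coordinates are the pairs $(\rho,h)$ with $0\le\rho<s$ and $1\le h\le z$.

- The list of $U(e)$ is $\mathcal P_e$, with slot $h$ of cell $(e,e\oplus\rho)$ placed at coordinate $(\rho,h)$.
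- The list of $W(j)$ is $\mathcal Q_j$, with slot $h$ of cell $(j\oplus\rho,j)$ placed at coordinate $(\rho,h)$.
- The list of an auxiliary unknown $g$ holds all vectors that vanish at $(\rho,h)$ whenever $g\in Z_\rho$.

Consider choosing one vector $u_g$ from each list so that
$$\sum_g\gamma_gu_g=0. \tag{5}$$
By Lemma 5, coordinate $(\rho,h)$ of (5) can be satisfied exactly when $P$ and $Q$ agree in slot $h$ of all the cells $(e,e\oplus\rho)$. The auxiliary bits can be chosen independently in different coordinates. So (5) is solvable if and only if $P=Q$ is possible, that is, if and only if the formula is satisfiable.

We next express (5) as a balance system. Let $M=12s$. Add one-variable groups $w_1,\ldots,w_{M+1}$, with $w_0$ standing for $1$, and the equations
$$w_i=w_{i+1}+\cdots+w_{M+1}\qquad(0\le i\le M).$$
They force $w_i=2^{-i}$ for $i\le M$, and $w_{M+1}=2^{-M}$.

For each unknown $g$, add a group with a variable $x_{g,u}$ for each $u$ in its list. Add one equation setting its total to $|\gamma_g|2^{-M}$, written as a sum of distinct variables among $w_1,\ldots,w_M$.

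Finally, add one long chain. Its set $S_0$ is the union of the groups with $\gamma_g<0$. For each coordinate $c$, it has a set $S_c$ consisting of the $x_{g,u}$ with $\gamma_g>0$ and $u(c)=1$, and those with $\gamma_g<0$ and $u(c)=0$. Thus
$$x(S_c)-x(S_0)=\sum_g\operatorname{sign}(\gamma_g)\sum_u u(c)\,x_{g,u}. \tag{6}$$

The system is rigid, since its totals are prescribed numbers in $[2^{-M},1)$. By (6), its pure solutions correspond to the solutions of (5). It has $L=31s+1$, $N=L+1$ and $R=L+sz$. As $3L+N+4=124s+9\le\ell$, Lemma 2 supplies the auction and proves (i).

For (ii), we follow the errors through the construction. Let $\epsilon_i$ be the error in the equation of scale item $i$. Solving the scale equations shows that the fraction of $g_i$ differs from $1/T$ by $|\epsilon_i-\frac1T\sum_j\epsilon_j|\le2\eta$. Let $x_v$ be $T$ times the entry of $\xi$ for variable $v$. Subtracting two item equations of one chain shows that the corresponding equation of the system holds to within $\eta'=4k\eta$.

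Subtracting consecutive equations for the $w_i$ gives $|w_i-2w_{i+1}|\le2\eta'$ for $i<M$. By induction, $w_1,\ldots,w_M$ are within $2\eta'$ of their prescribed values, and $w_{M+1}$ is within $3\eta'$. Hence every group total is within $(2M+1)\eta'\le25s\eta'$ of its prescribed value. This error is below $2^{-M}$, so every total lies in $(0,2)$.

Every chain has a set that is a union of groups. By the item equation of this set, each slack bid is within $5\eta+25sL\eta'/T<1/T$ of its exact value in (1), which lies in $[1/T,1-1/T]$. So the sum of every class lies in $(0,1)$.

Suppose now that $\xi$ has at most $\ell$ nonzero entries. Then it has exactly one in each class, and it selects one vector $u_g$ from each list. By (6), for each coordinate $c$,
$$2^{-M}\Big|\sum_g\gamma_gu_g(c)\Big|\;\le\;\eta'+19s\cdot25s\,\eta'\;\le\;1904\,s^2\,2^{-13s}\;<\;2^{-M}.$$
The sum is an integer, so it is zero. Thus (5) holds and the formula is satisfiable. □

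## The Complexity of Clearing

Call a positive integer function $\ell(k)$ *regular* if it is computable in time polynomial in $k$ and $\ell(k+1)\le2\ell(k)$. Conditions on such functions need only hold for large $k$. Constants, $\lceil\log_2 k\rceil$, $\lfloor k/2\rfloor$ and $k-1$ are all regular.

### Exact Clearing

**Theorem 2** *Assume ETH. There are constants $\delta>0$ and $\ell_0$ such that the following holds for every regular $\ell$ with $\ell_0\le\ell(k)\le k-1$. No algorithm decides in time $O(2^{\delta k\ell})$ whether a single-unit auction with $k$ items and distinct bundles has a sell-out with at most $\ell$ partial bids. Hence optimal clearing takes time $2^{\Theta(k\ell)}$, with or without free disposal.*

PROOF. We first show that, for an absolute constant $\kappa>0$ and $\ell\ge184\cdot64$, any formula with at most $\kappa k\ell$ clauses reduces to this problem in time $2^{O(k)}$.

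If $\ell>k/2$, let $s$ be the largest power of two with $184s\le\ell$. The system of Lemma 4 has $3L+N+4=184s-3\le\ell$ and $R-L=1\le k-\ell$. So Lemma 2 applies, and it accommodates $s^2/60=\Omega(k\ell)$ clauses.

If $\ell\le k/2$, let $s$ be the largest power of four with $125s\le\ell$, and let $z=\lfloor(k-\ell)/s\rfloor$. Then $sz\ge k/4$, so Lemma 6 accommodates $s^2z/60=\Omega(k\ell)$ clauses.

In both cases every bid used in a sell-out is partial. So a sell-out with at most $\ell$ partial bids exists exactly when the formula is satisfiable. Any repeated bundles can be merged as in Theorem 1.

Now take a formula with $m$ clauses, where $m$ is large. Let $k$ be the least sufficiently large integer with $\kappa k\ell(k)\ge m$. By regularity,
$$k\ell(k)\le4(k-1)\ell(k-1)<4m/\kappa .$$
The reduction takes time $2^{O(k)}=2^{O(m/\ell_0)}$, and the supposed algorithm takes time $O(2^{4\delta m/\kappa})$. For large $\ell_0$ and small $\delta$, the sum is $O(2^{\sigma m})$, contradicting ETH. The matching upper bound is Theorem 1. □

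The hard instances have $n=2^{\Theta(k)}$ bids, because the row lists alone contribute $2^{\Omega(k)}$ distinct bundles. The bound can therefore also be read as $n^{\Theta(\ell)}$. In the remaining theorems we may increase $\ell_0$.

### Approximate Clearing

Our instances use very fine fractions. The next theorem shows how the running time depends on the accuracy required.

**Theorem 3** *Assume ETH. Let $\ell$ and $b$ be regular, with $\ell_0\le\ell\le k/2$ and $b\ge3\log_2k$. In single-unit auctions with free disposal, finding an allocation with at most $\ell$ partial bids whose revenue is within a factor $1-2^{-b}$ of the best such allocation takes time $2^{\Theta(k\min\{\ell,b\})}$.*

PROOF. The upper bound follows from Theorem 1, since $\ell\le2^b$.

For the lower bound, apply Lemma 6, taking $s$ to be the largest power of four with $125s\le\min\{\ell,b\}$, and $z=\lfloor(k-\ell)/s\rfloor$. This accommodates $\Omega(k\min\{\ell,b\})$ clauses. If the formula is satisfiable, the algorithm returns revenue at least $k(1-2^{-b})$.

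Conversely, an allocation with this revenue leaves at most $k2^{-b}$ of each item unsold. This is at most $\eta$, because $b\ge13s+2\log_2k$. By Lemma 6(ii), every bid it uses is partial. If it has at most $\ell$ partial bids, the formula is therefore satisfiable. Since $\min\{\ell,b\}$ is regular, the argument of Theorem 2 completes the proof. □

### Sparse Linear Systems

The same instances give a lower bound for a basic problem of linear algebra.

**Theorem 4** *Assume ETH, and let $\ell$ be regular with $\ell_0\le\ell\le k/2$. Given a $0/1$ matrix $A$ with $k$ rows, deciding whether $A\xi=\mathbf 1$ has a real solution with at most $\ell$ nonzero entries takes time $2^{\Theta(k\ell)}$. For nonnegative solutions, the same holds up to $\ell=k-1$. In either version, finding a sparsest solution takes time $2^{\Theta(k^2)}$.*

PROOF. For the upper bounds, discard repeated columns and try every support. A sparsest solution has linearly independent columns in its support, and so has at most $k$ nonzero entries.

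In the instances of Theorem 2, the nonzero entries of a sell-out are exactly its partial bids. This gives the lower bound for nonnegative solutions. For $\ell\le k/2$, Lemma 6(ii) makes no assumption on signs, so the bound holds for real solutions as well. □

Over a fixed finite field $\mathbb F$, by contrast, a sparsest solution is found in time $2^{O(k)}$ by breadth-first search on $\mathbb F^k$.

## Exchanges and XOR-Bids

In an exchange, sellers place bids too, and their partial bids count toward the limit. We use the model of (Kothari, Sandholm, & Suri 2003) without free disposal, so the amounts bought and sold of each item must be equal. The *surplus* is what the buyers pay minus what the sellers ask. The *trade volume* is the number of units traded, and it is maximized subject to nonnegative surplus.

**Theorem 5** *Assume ETH, and consider $k$-item exchanges without free disposal.*

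*(i) For regular $\ell$ with $\ell_0\le\ell\le k-1$, deciding whether positive surplus, or positive volume, is achievable with at most $\ell$ partial bids takes time $2^{\Omega(k\ell)}$. The same bound therefore applies to every approximation ratio.*

*(ii) Maximizing volume with at most $k$ partial bids takes time $2^{\Omega(k^2)}$, even if all quantities are at most two.*

PROOF. For (i), take an instance of Theorem 2 and add a seller who offers one unit of every item at price zero. If this seller is accepted to the extent $\mu$, then surplus and volume both equal $k\mu$. A sell-out gives a trade with $\mu=1$ and the same partial bids.

Conversely, if $\mu>0$, dividing the buyers' fractions by $\mu$ gives a sell-out. All its fractions are below one, so every buyer it uses was partial before the division. It thus has at most $\ell$ partial bids.

For (ii), take an instance of Theorem 2 with $\ell=k-1$. Change the prices so that a buyer offers $1$ if the bundle contains item 2, and $0$ otherwise. Add a seller of one unit of each of items $2,\ldots,k$ at price $0$, and a seller of two units of item 1 at total price $2$. Let their fractions be $\mu_1$ and $\mu_2$.

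The surplus is $\mu_1-2\mu_2$, and the volume is $(k-1)\mu_1+2\mu_2$. With nonnegative surplus the volume is at most $k$, with equality exactly when $\mu_1=1$ and $\mu_2=1/2$. In that case the buyers form a sell-out, and one seller is partial. So volume $k$ is achievable with $k$ partial bids if and only if the auction has a sell-out with $k-1$. □

Finally we consider XOR-bids, where each bidder submits several bids and at most one of them may be accepted. Under partial acceptance, that one bid may be accepted to any extent, and the number of partial bids is unlimited.

**Theorem 6** *A single-unit auction with $k$ items and XOR-bids can be cleared in time $2^{O(k)}$ if bids are all-or-nothing. Assuming ETH, it takes time $2^{\Theta(k^2)}$ under partial acceptance. The lower bound holds with at most $k/2$ bidders.*

PROOF. The all-or-nothing problem is solved by a dynamic program over the bidders, whose state is the set of items sold.

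Under partial acceptance, fix the bid chosen for each bidder in an optimal allocation. The remaining linear program has $k$ constraints besides nonnegativity, so some optimal allocation uses at most $k$ bidders. For each bundle, consider each bidder's best bid on it, and keep the $k$ highest of these. If a discarded bid is used, it can be replaced by a kept one, since at most $k-1$ other bidders are in use. This leaves at most $k2^k$ bids. Trying all sets of at most $k$ of them takes time $2^{O(k^2)}$.

For the lower bound, take an instance of Theorem 2 with $\ell=\lfloor k/2\rfloor$, and give each class of bids to one bidder. A sell-out uses every class. It therefore respects the XOR-constraints exactly when it has at most $\ell$ partial bids. □

## Conclusions

We studied how a limit on partial bids affects the time needed to clear a market. Under ETH, the exponent for single-unit auctions grows in proportion to the limit, from a constant limit up to $k-1$. The polynomial algorithms of Kothari, Sandholm, and Suri thus sit at an abrupt threshold. For both surplus and volume, allowing one partial bid fewer requires time $2^{\Omega(k^2)}$. With XOR-bids, partial acceptance makes single-unit auctions strictly harder.

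The difficulty comes from the precision of the fractions. An auctioneer who accepts bids only in multiples of $1/G$ can enforce any limit on their number in time $(G+1)^{O(k)}$, by the dynamic program of Theorem 1. Theorem 3 shows that, in its range, this is the best way to approximate, up to the constant in the exponent.

Several questions remain. We have not determined the constants in the exponents, nor the cost of approximation when the relative error exceeds $k^{-3}$. Our lower bounds also enforce the limit exactly. It would be interesting to know whether an algorithm allowed $2\ell$ partial bids can match the best revenue achievable with $\ell$ in time $2^{o(k\ell)}$, when $\ell$ is unbounded and below $k/2$.
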